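# On Directed Group Tours: the Flow Relaxation Has Polylogarithmic Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the directed group tour problem we are given a digraph on $n$ vertices with nonnegative arc costs, a root $r$, and $k$ groups of vertices. We seek a cheapest closed walk from $r$ that meets every group. The natural LP is the directed Steiner flow relaxation with one more equation per vertex: inflow equals outflow. The Steiner relaxation has a polynomial integrality gap. We show that the tour relaxation has gap $O(\log^2 n\log k)$.

The reason is a general fact about flows. Every strongly connected circulation has one decomposition into closed walks from $r$ that meets *every* vertex set with weight within a factor $O(\log^2 n)$ of the maximum flow to that set. The same decomposition is within a factor $O(\log^3 n)$ of the best one for every monotone submodular function. For directed Steiner trees, a fractional solution with imbalance $\beta$ on the Steiner vertices can be rounded with loss $O(\beta\log^2 n\log k)$. A loss of $\beta^{1-\epsilon}$ is necessary, even on graphs of size polynomial in $\beta$.

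## 1 Introduction

Let $G=(V,E)$ be a digraph with $n$ vertices, arc costs $c\ge0$ and a root $r$. The *directed Steiner tree* problem asks for a cheapest out-tree from $r$ that contains $k$ given terminals. Its flow relaxation buys capacities $x$ under which each terminal, on its own, can receive a unit of flow from $r$.

The *directed group tour* problem is the rooted form of the generalized asymmetric traveling salesman problem. It asks for a cheapest closed walk from $r$ that meets each of the groups $S_1,\dots,S_k\subseteq V\setminus\{r\}$. Its flow relaxation requires a unit of flow to each group, and requires $x$ to be a circulation.

Zosin and Khuller [19] used a flow relaxation to find low density Steiner trees when the non-terminals induce a tree. They also gave an example with gap $\Omega(\sqrt k)$. The example is exponentially large, and they expected a gap polylogarithmic in $n$ and $k$. Li and Laekhanukit [13] refuted this with a gap of $\Omega(n^{0.0418})$. Polylogarithmic approximation in polynomial time has since been excluded under complexity assumptions [2, 3, 11].

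In undirected graphs, group trees and group tours agree up to a factor of two. The gap there is $O(\log^2n\log k)$ by tree embeddings [8, 9], and it can be $\Omega(\log^2k)$ [12]. For directed tours the gap is constant when every vertex is its own group [18].

For arbitrary groups, directed tours have been approached through submodular orienteering. Chekuri and Pál [5] obtained a logarithmic ratio for that problem in quasi-polynomial time. Rohwedder and Zenklusen [16] obtained $O(n^\epsilon)$ in polynomial time, and a recent paper [20] obtains a logarithmic ratio in polynomial time. (See [11] for undirected graphs.) We do not improve those approximation ratios. They compare with the best integral walk, and we know of no earlier polylogarithmic bound for the flow relaxation of directed group tours.

We show that the expectation of Zosin and Khuller is correct for balanced flows, and we determine how it fails as balance is lost.

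- The tour relaxation has gap $O(\log^2n\log k)$ in every digraph, with a randomized polynomial time rounding (Theorem 3.2).
- A strongly connected circulation has one decomposition into closed walks from $r$ that is nearly best for all purposes at once. It loses $O(\log^2n)$ for meeting any vertex set, and $O(\log^3n)$ for any monotone submodular function (Theorem 3.3).
- Suppose that in a fractional Steiner solution no set of Steiner vertices sends more than $\beta$ times its incoming capacity to other Steiner vertices. Then rounding loses $O(\beta\log^2n\log k)$ (Theorem 3.4). The exponent of $\beta$ is optimal (Theorem 4.1).

The method is as follows. The obvious way to round a circulation is to follow its random walk. This fails: on a bidirected path with unit capacities, a walk from one end reaches the other before returning with probability only $1/(n-1)$. A random walk responds to electrical conductance, while the LP controls cuts. We therefore join arcs into long directed paths and treat each path as one step. With congestion $O(\log^2n)$, this raises every conductance to the corresponding minimum cut. The electrical current may cross our paths backwards. This is harmless, because the directed walk of a circulation escapes at least as well as the undirected walk.

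Several ingredients are borrowed. Lowering resistance by routing shortcuts is an idea of Anari and Oveis Gharan [1], and Chen, Lovász and Pak [6] sped up Markov chains by moving along paths. The comparison of directed and undirected walks is classical; see [10]. Lemma 3.1 adapts the random centers of [4, 8], with logarithmic ball growth as in [14]. The passage from cost to congestion follows Räcke [15].

The closest earlier tool is due to Ene, Miller, Pachocki and Sidford [7], who built low-radius decompositions and single-source oblivious routings for balanced digraphs. Their arborescences, rounded as in [9], appear to offer another route to a bound like Theorem 3.4 with more logarithms. That route produces trees, and a directed tree need not extend to a cheap closed walk.

## 2 Directed Group Tour Algorithm

We assume $k\ge2$, and allow parallel arcs but no loops. Write $c(x)=\sum_ec_ex_e$. The relaxation is

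$$
\begin{array}{lll}
\min & c(x)\\
& x(\delta^+(v))=x(\delta^-(v)) & \text{for all } v\in V,\\
& x(\delta^+(U))\ge1 & \text{for all } U\ni r \text{ that miss some group},\\
& x\ge0 .
\end{array}
\tag{LP}
$$

We discard arcs with $x_e=0$ and keep only the component of $r$. Since $x$ is a circulation, this component is strongly connected. For disjoint nonempty $A,B\subseteq V$, let $\lambda(A,B)>0$ be the maximum flow from $A$ to $B$ under capacities $x$.

**DEFINITION 2.1.** A *path system* is a finite family of directed paths with nonnegative weights, each path having distinct ends. Its *skeleton* $h(u,v)$ is the total weight of its paths from $u$ to $v$. The *load* that a weighted family of paths, walks or trees puts on an arc is the weighted number of times the arc is used.

**DEFINITION 2.2.** For $\varphi:V\to\mathbb R$ let
$$\mathcal D_h(\varphi)=\tfrac12\sum_{u,v}h(u,v)\,(\varphi(u)-\varphi(v))^2 .$$
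A path system is *conducting* if $\mathcal D_h(\varphi)\ge\lambda(A,B)$ for all disjoint nonempty $A,B$ and all $\varphi$ that equal $0$ on $A$ and $1$ on $B$.

Convex combinations of conducting systems are conducting, and adding paths preserves the property.

Suppose we have a conducting system whose load is exactly $\alpha x$. At each vertex, $h$ has the same net outflow as $\alpha x$, so $h$ is a circulation. Taking $\varphi$ to be the indicator of one side of a cut shows that $h$ crosses every cut. Hence $h$ is strongly connected.

Put $h(u)=\sum_vh(u,v)$, and consider the Markov chain that moves from $u$ to $v$ with probability $h(u,v)/h(u)$. An *excursion* runs this chain from $r$ until its first return. We *expand* it by replacing each step $(u,v)$ with a path of the system from $u$ to $v$, chosen in proportion to weight. Let $\nu$ be $h(r)$ times the law of an excursion. Let $\nu(S)$ be the $\nu$-weight of the excursions that visit $S$ before expansion.

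**LEMMA 2.1.** *Under $\nu$, the expanded excursions have load $\alpha x$. Moreover $\nu(S)\ge\lambda(r,S)$ for every nonempty $S\subseteq V\setminus\{r\}$.*

*Proof.* The measure $h(\cdot)$ is stationary, so an excursion leaves $u$ an expected $h(u)/h(r)$ times. Under $\nu$, each path of the system is therefore used with exactly its weight. This proves the first claim.

Let $\varphi(v)$ be the probability that the chain from $v$ reaches $S$ before $r$. Thus $\varphi(r)=0$ and $\varphi=1$ on $S$. Put $\psi=1-\varphi$. Since $h$ is a circulation, $\sum h(u,v)\psi(v)^2=\sum h(u,v)\psi(u)^2$. Consequently
$$\mathcal D_h(\varphi)=\sum_u\psi(u)\sum_vh(u,v)\,(\psi(u)-\psi(v)).$$
For $u\in S$ the factor $\psi(u)$ is zero. For $u\notin S\cup\{r\}$ the inner sum is zero by the Markov property. The term $u=r$ equals $\sum_vh(r,v)\varphi(v)=\nu(S)$. So $\nu(S)=\mathcal D_h(\varphi)\ge\lambda(r,S)$. ∎

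> **Algorithm TOUR**
>
> *Input:* a feasible solution $x$ of (LP). *Output:* a closed walk from $r$ that meets every group.
>
> 1. While some directed cycle has $x_e>1$ on all its arcs, lower $x$ along it until one of these values is $1$.
> 2. Find a conducting path system with load $\alpha x$ (Section 3).
> 3. Draw $\lceil h(r)\rceil\lceil\ln4k\rceil$ independent excursions, expand them and concatenate them. Repeat this step until the resulting walk meets every group.

**LEMMA 2.2.** *The output uses each arc $e$ at most $3\alpha\lceil\ln4k\rceil x_e$ times in expectation. Steps 1 and 3 take expected time polynomial in $\alpha$ and the sizes of the input and the path system.*

*Proof.* Step 1 makes at most $|E|$ changes. It preserves feasibility, because a cut crossed by the cycle keeps an outgoing arc of value at least $1$. Afterwards every cycle has an arc of value at most $1$. A cycle decomposition of $x$ then has total weight at most $|E|$, so $x_e\le|E|$ for all $e$.

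By Lemma 2.1, $h(r)\ge\nu(S_i)\ge1$, and one excursion meets $S_i$ with probability at least $1/h(r)$. A trial of Step 3 thus succeeds with probability at least $3/4$. Its expected load is at most $2\alpha\lceil\ln4k\rceil x$, which also bounds its expected number of steps. Conditioning on success multiplies the expected load by at most $4/3$. ∎

## 3 Finding Conducting Path Systems in Circulations

Let $x>0$ be any circulation on a strongly connected digraph with $n\ge2$ vertices. Put $J=\lceil\log_2n\rceil+1$. We first find a conducting system that is cheap for given arc lengths $\ell>0$. These lengths are auxiliary, and are unrelated to the costs.

Let $d$ be the directed distance under $\ell$, and let $N(v,R)=\{z:d(z,v)\le R\}$. Choose a uniformly random order of $V$ and an independent uniform $\theta\in[\frac12,1]$. For $j\in\mathbb Z$, let the *center* $z_j(v)$ be the first vertex of $N(v,\theta2^j)$. Define
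$$F_j=\{(u,v)\in E:z_j(u)\ne z_j(v)\},\qquad \Lambda=\sum_{j\in\mathbb Z}2^jx(F_j).$$
For small $j$ we have $z_j(v)=v$ and $F_j=E$. For large $j$ we have $F_j=\emptyset$.

**LEMMA 3.1.** $\mathbb E\,\Lambda\le4J\,\ell(x)$.

*Proof.* Let $L_u(R)=\ln|N(u,R)|$ for $R\ge0$, and $L_u(R)=-1$ for $R<0$. Fix the radius $R=\theta2^j$ and an arc $e=(u,v)$. We claim that
$$\Pr[e\in F_j]\le L_u(R)+L_v(R)-2L_u(R-\ell_e).\tag{1}$$
If $R<\ell_e$, the right side is at least $2$. Otherwise $I=N(u,R-\ell_e)$ is nonempty and lies in both $X=N(u,R)$ and $Y=N(v,R)$. The centers differ only if the first vertex of $X\cup Y$ is outside $I$. This has probability at most
$$\Big(1-\frac{|I|}{|X|}\Big)+\Big(1-\frac{|I|}{|Y|}\Big)\le\ln\frac{|X|}{|I|}+\ln\frac{|Y|}{|I|},$$
which proves (1).

Since $x$ is a circulation, $\sum_{e=(u,v)}x_e(L_v(R)-L_u(R))=0$. So for fixed $R$,
$$\mathbb E\,x(F_j)\le2\sum_{e=(u,v)}x_e\big(L_u(R)-L_u(R-\ell_e)\big).$$
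The radius has density $2^{1-j}$ on $[2^{j-1},2^j]$. Multiplying by $2^j$ and summing over $j$ gives
$$\mathbb E\,\Lambda\le4\sum_{e=(u,v)}x_e\int_0^\infty\big(L_u(R)-L_u(R-\ell_e)\big)\,dR .$$
The function $L_u$ rises from $-1$ to $\ln n$, so the integral equals $\ell_e(1+\ln n)\le J\ell_e$. ∎

**LEMMA 3.2.** *In expected polynomial time we can find a conducting path system whose load $y$ satisfies $\ell(y)\le\alpha_0\,\ell(x)$, where $\alpha_0=5120J^2$.*

*Proof.* Fix centers with $\Lambda\le8J\ell(x)$. By Lemma 3.1, at least half of the orders admit a suitable $\theta$. The value of $\theta$ matters only through comparisons with $n^2$ distances, so we can try all cases.

*Construction.* Let $\deg_j(v)$ be the $x$-value of the arcs of $F_j\cup F_{j+1}$ that have an end at $v$. Put
$$g_j(v)=\deg_{j-1}(v)+\deg_j(v)+x(F_{j+J-1}).$$
Whenever $z_j(v)\ne v$, take a shortest path from $z_j(v)$ to $v$ with weight $64J\,g_j(v)$. Only polynomially many $j$ contribute.

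*Cost.* A path with index $j$ has length at most $2^j$. We have $\sum_v\deg_j(v)\le2x(F_j)+2x(F_{j+1})$ and $n\le2^{J-1}$. Hence
$$\sum_j2^j\sum_vg_j(v)\le6\Lambda+3\Lambda+\Lambda ,$$
and $\ell(y)\le640J\Lambda\le\alpha_0\ell(x)$.

*Conductance.* Let $\varphi$ be $0$ on $A$ and $1$ on $B$, and put $\lambda=\lambda(A,B)$. Define
$$\varepsilon_j(v)=\varphi(v)-\varphi(z_j(v)),\qquad Q=\sum_{j,v}g_j(v)\,\varepsilon_j(v)^2 .$$
Then $\mathcal D_h(\varphi)=32JQ$, so we must show that $Q\ge\lambda/(32J)$.

Let $b$ be the least integer with $x(F_b)\le\lambda/2$. It exists because $x(E)\ge\lambda>0$. Put $a=b-J$. Every vertex has $g_a(v)\ge x(F_{b-1})>\lambda/2$. If some $|\varepsilon_a(v)|$ exceeds $1/4$, then $Q\ge\lambda/32$ and we are done. So assume $|\varepsilon_a(v)|\le1/4$ for all $v$.

Let $\Delta_j(v)=\varphi(z_j(v))-\varphi(z_{j+1}(v))=\varepsilon_{j+1}(v)-\varepsilon_j(v)$. Give each arc $e=(p,q)$ the charge
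$$\sigma_e=\sum_{\substack{a\le j<b\\ e\in F_j\cup F_{j+1}}}\big(\Delta_j(p)^2+\Delta_j(q)^2\big).$$
Consider a path $P$ from $u\in A$ to $v\in B$ that avoids $F_b$. Then $z_b(u)=z_b(v)$, and so
$$\tfrac12\le\varphi(z_a(v))-\varphi(z_a(u))=\sum_{j=a}^{b-1}\big(\Delta_j(v)-\Delta_j(u)\big).$$
If $P$ avoids $F_j\cup F_{j+1}$, the $j$th summand is zero. Otherwise it equals $\Delta_j(q)-\Delta_j(p)$, where $p$ is the tail of the first arc of $P$ in $F_j\cup F_{j+1}$ and $q$ is the head of the last. Cauchy–Schwarz on these at most $2J$ numbers gives $\sum_{e\in P}\sigma_e\ge1/(8J)$.

In a maximum flow from $A$ to $B$, the paths that avoid $F_b$ carry at least $\lambda/2$. Therefore
$$\frac{\lambda}{16J}\le\sum_ex_e\sigma_e=\sum_{j=a}^{b-1}\sum_v\deg_j(v)\Delta_j(v)^2\le2\sum_{j,v}\deg_j(v)\big(\varepsilon_j(v)^2+\varepsilon_{j+1}(v)^2\big)\le2Q .$$
This is the required bound. ∎

We now control the load on each arc separately. Let $m=|E|$.

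> **Algorithm SHORTCUT**
>
> 1. Set $M=0$, and $t_e=0$ for every arc.
> 2. While $M<\log_2m$:
>    - Apply Lemma 3.2 with $\ell_e=2^{\lfloor t_e\rfloor}/x_e$, and let $y$ be the load obtained.
>    - Let $\tau$ be the largest number in $(0,1]$ with $\tau y\le\alpha_0x$. Record the system with coefficient $\tau$.
>    - Add $\tau$ to $M$, and add $\tau y_e/(\alpha_0x_e)$ to each $t_e$.
> 3. Combine the recorded systems with weights $\tau/M$. Add one-arc paths until the load is exactly $4\alpha_0x$.

**THEOREM 3.1.** *Every strongly connected circulation $x$ on $n\ge2$ vertices has a conducting path system with load exactly $\alpha x$, where $\alpha=4\alpha_0=O(\log^2n)$. For rational $x$, Algorithm SHORTCUT finds one in expected polynomial time.*

*Proof.* Let $\Psi=\sum_e2^{t_e}$. Since $2^s\le1+s$ on $[0,1]$, one iteration increases $\Psi$ by at most
$$\sum_e2^{t_e}\frac{\tau y_e}{\alpha_0x_e}\le\frac{2\tau\,\ell(y)}{\alpha_0}\le2\tau\,\ell(x)\le2\tau\Psi .$$
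Thus $\Psi\le me^{2M}$ and $t_e\le\log_2m+3M$ throughout. Each iteration adds $1$ to $M$ or to some $t_e$, so there are $O(m\log m)$ iterations.

At the end $t_e\le4M$. The combined system is conducting, and its load on $e$ is $\alpha_0x_et_e/M\le4\alpha_0x_e$. So Step 3 is well defined. ∎

Together with Lemma 2.2 this gives our main bound.

**THEOREM 3.2.** *The integrality gap of (LP) is $O(\log^2n\log k)$. From any feasible rational $x$ we can find, in expected polynomial time, a group tour that uses each arc $e$ an expected $O(\log^2n\log k)\,x_e$ times.*

Algorithm SHORTCUT never looks at the groups or the costs, and this yields more. An *$r$-walk* starts and ends at $r$ and avoids $r$ in between. A *decomposition* of $x$ gives nonnegative weights to the countably many $r$-walks so that their load is exactly $x$. For a set function $f$ on $V\setminus\{r\}$, let $f(W)$ be its value on the non-root vertices of $W$.

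In any decomposition, the walks that meet $S$ have total weight at most $\lambda(r,S)$, since each of them crosses a minimum cut.

**THEOREM 3.3.** *Every strongly connected circulation $x$ with root $r$ has a decomposition $\mu$ with both of the following properties, where $\alpha=O(\log^2n)$.*

*(a) For every nonempty $S\subseteq V\setminus\{r\}$, the walks that meet $S$ have total weight at least $\lambda(r,S)/\alpha$.*

*(b) Let $f$ be monotone and submodular with $f(\emptyset)=0$. Let $\mu^*$ be any weighted family of $r$-walks, or of out-trees rooted at $r$, with load at most $x$. Then*
$$\sum_W\mu(W)f(W)\ \ge\ \frac1{2\alpha\ln(2n)}\sum_W\mu^*(W)f(W).$$

*Proof.* Take the expanded excursions with weights $\nu/\alpha$, and split them at their visits to $r$. Splitting decreases neither the weight that meets $S$ nor, by subadditivity, the total value of $f$. Lemma 2.1 now gives (a).

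For (b), write $f(Y\mid X)=f(X\cup Y)-f(X)$. All vertices named below differ from $r$. Let $Y_z$ be the set of vertices that the chain from $z$ visits before reaching $r$, and let $p(z,w)=\Pr[w\in Y_z]$.

Given that the chain visits $w$, let $T_w$ be the set of vertices seen after the last visit to $w$ and before $r$. By the Markov property, the law of $T_w$ does not depend on the starting point. Put $m_X(w)=\mathbb E\,f(w\mid X\cup T_w)$. Adding vertices in reverse order of their last visits gives
$$\mathbb E\,f(Y_z\mid X)=\sum_wp(z,w)\,m_X(w),\qquad \int f\,d\nu=\sum_w\nu(\{w\})\,m_\emptyset(w).\tag{2}$$
The integral is over unexpanded excursions.

Let $Z=\{z_1,\dots,z_q\}$ be any set, and put $Z_i=\{z_1,\dots,z_i\}$. Define
$$f_i=f(z_i\mid Z_{i-1}),\qquad a_i(w)=m_{Z_{i-1}}(w)-m_{Z_i}(w).$$
For $X\supseteq Z_{i-1}$ we have
$$f(w\mid X)-f(w\mid X+z_i)=f(z_i\mid X)-f(z_i\mid X+w)\in[0,f_i].$$
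Hence $0\le a_i(w)\le f_i$. Also $\sum_ia_i(w)\le m_\emptyset(w)$.

Since $z_i\in Y_{z_i}$, we have $f(Y_{z_i}\mid Z_{i-1})-f(Y_{z_i}\mid Z_i)=f_i$. By (2),
$$f_i=\sum_wp(z_i,w)\,a_i(w)\le\frac{f_i}2+\sum_w\Big(p(z_i,w)-\frac1{2n}\Big)_+a_i(w).$$
Put $S_{w,s}=\{z:p(z,w)\ge s\}$. Summing over $i$, we obtain
$$f(Z)\le2\sum_wm_\emptyset(w)\max_{z\in Z}\Big(p(z,w)-\frac1{2n}\Big)_+=2\sum_wm_\emptyset(w)\int_{1/(2n)}^1\mathbf 1[Z\cap S_{w,s}\ne\emptyset]\,ds.\tag{3}$$

The members of $\mu^*$ that meet $S_{w,s}$ have weight at most $\lambda(r,S_{w,s})\le\nu(S_{w,s})$. An excursion that reaches $S_{w,s}$ goes on to visit $w$ with probability at least $s$, so $\nu(S_{w,s})\le\nu(\{w\})/s$. Summing (3) with weights $\mu^*$ and using (2) gives
$$\sum_W\mu^*(W)f(W)\le2\ln(2n)\int f\,d\nu\le2\alpha\ln(2n)\sum_W\mu(W)f(W).\qquad∎$$

We return to directed Steiner trees. We may assume that no arc enters $r$. We may also assume that no arc leaves a terminal, by attaching a new sink to each terminal with a free arc. The other vertices, apart from $r$, are *Steiner vertices*.

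**DEFINITION 3.1.** A vector $x$ has *imbalance at most* $\beta\ge1$ if, for every set $U$ of Steiner vertices, the arcs from $U$ to Steiner vertices outside $U$ have total value at most $\beta\,x(\delta^-(U))$.

Arcs into terminals are unrestricted. A minimal feasible $x$ is the arcwise maximum of $k$ flows, so it has imbalance at most $k$.

**THEOREM 3.4.** *Let $x$ be a feasible solution of the directed Steiner flow relaxation with imbalance at most $\beta$. There is a random Steiner tree that contains each arc $e$ with probability $O(\beta\log^2n\log k)\,x_e$. In particular, some Steiner tree costs $O(\beta\log^2n\log k)\,c(x)$.*

*Proof.* Delete the terminals, and add a free return arc from each Steiner vertex to $r$. Give the original arcs lower bounds $x$ and upper bounds $\beta x$. Give the return arcs bounds $0$ and $\infty$.

By Hoffman's theorem [17, Chapter 11], a circulation within these bounds exists if, for every $U$, the lower bounds leaving $U$ sum to at most the upper bounds entering $U$. If $r\notin U$, this is Definition 3.1. If $U$ is a proper subset containing $r$, a return arc enters it.

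For each original arc $e=(v,t)$ into a terminal, add a vertex $v_e$ and arcs $(v,v_e)$ and $(v_e,v)$, both of value $x_e$. The first of these represents $e$. The vertices $v_e$ for arcs into $t$ form the group of $t$. After merging parallel terminal arcs, this is a feasible solution of (LP) on $O(n^2)$ vertices. (A merged arc is later replaced by one of its parts, chosen in proportion to $x$.)

Apply Theorem 3.2, and keep the arc by which the tour first enters each non-root vertex. No return arc and no arc $(v_e,v)$ is kept. The kept arcs therefore contain a Steiner tree of $G$. ∎

**Remark:** If the non-terminals induce an out-tree from $r$, as in [19], we can add free reverse arcs without changing the optimum and make $x$ symmetric on them. In the undirected group Steiner problem, making $x$ symmetric at most doubles its cost. Both settings thus fall under $\beta=1$.

## 4 Integrality Gap

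The example of [19] has imbalance about $k$ and gap about $\sqrt k$. One might hope to replace $\beta$ by $\sqrt\beta$ in Theorem 3.4. This is impossible.

**THEOREM 4.1.** *For every $\epsilon>0$ there is a constant $C$ such that the following holds for arbitrarily large $\beta$. Some directed Steiner instance with at most $\beta^C$ vertices has a feasible $x$ of imbalance at most $\beta$ and positive cost, while every Steiner tree costs at least $\beta^{1-\epsilon}c(x)$.*

As in [19], only two levels of arcs have a cost. As in [13], a threshold on the number of agreements gives a gap polynomial in the size. The new feature is that the free part is spread over many levels, each of which reveals little about the terminal.

Fix an integer $s\ge3$ and a multiple $N$ of $s$. Put
$$L=s^2,\qquad d=2L,\qquad \gamma=d^s,\qquad \beta=(d\gamma)^N .$$
A *position* is an element $y\in[d]^L$, and a *table* is a map from positions to $[\gamma]$. For tables $B,R$, let $\mathrm{mix}_{i,j}(B,R)$ agree with $B$ at the positions with $y_i=j$, and with $R$ elsewhere.

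A base graph has levels $0,\dots,L$:

1. Level $0$ consists of all tuples of tables $(R_1,\dots,R_L)$. Level $i\ge1$ consists of all tuples $(B,R_{i+1},\dots,R_L)$.
2. From $(R_1,\dots,R_L)$ there is an arc to $(\mathrm{mix}_{1,j}(B,R_1),R_2,\dots,R_L)$ for every table $B$ and every $j\in[d]$.
3. For $2\le i\le L$, from $(B,R_i,\dots,R_L)$ there is an arc to $(\mathrm{mix}_{i,j}(B,R_i),R_{i+1},\dots,R_L)$ for every $j\in[d]$.

The instance is built from $N$ coordinates of this graph:

1. A vertex on level $i$ is an $N$-tuple of base vertices on level $i$. Arcs move along a base arc in every coordinate, and are free.
2. The root has an arc of cost $1$ to every vertex on level $0$.
3. Every vertex $(B^1,\dots,B^N)$ on level $L$ has an arc of cost $\gamma^{-N}$ to a private copy of itself.
4. A terminal specifies a position $y^u$ and a symbol $a^u\in[\gamma]$ for each $u\in[N]$. It has a free arc from the copy of $(B^1,\dots,B^N)$ if $B^u(y^u)=a^u$ for all $u$.

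For fixed $s$, the number of vertices is $2^{O(N)}=\beta^{O(1)}$.

**LEMMA 4.1.** *There is a feasible $x$ with cost $2$ and imbalance at most $\beta$.*

*Proof.* Independently in each coordinate, choose uniform tables $B_0,R_1,\dots,R_L$ and a uniform position $y$. Put $B_i=\mathrm{mix}_{i,y_i}(B_{i-1},R_i)$. Since $B_L(y)=B_0(y)$, this defines a random path from $r$ to the terminal with coordinates $(y,B_0(y))$. Let $w_e$ be the probability that the path uses $e$.

Conditioning on the terminal gives a unit flow to that terminal. We bound this flow on each kind of arc.

- The root arc is independent of the terminal, so the flow on it is $w_e$.
- In one coordinate, given $y$, the tuple $(B_{i-1},R_i,\dots,R_L)$ is uniform. The arc into level $i$ is a function of this tuple and $y_i$. Fixing $y$ therefore multiplies its probability by at most $d$, and fixing $B_0(y)$ multiplies it by at most $\gamma$. Over all coordinates, the flow is at most $\beta w_e$.
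- The table $B_L$ is independent of $y$, so the flow on an arc into a copy is at most $\gamma^Nw_e$.

Let $x$ equal these bounds, and let $x_e=1$ on the arcs into terminals. Then $x$ is feasible and $c(x)=2$. On all other arcs $w\le x\le\beta w$. Since $w$ is conserved at every Steiner vertex, $x$ has imbalance at most $\beta$. ∎

**LEMMA 4.2.** *A rooted tree of cost $K$ reaches at most a fraction $\eta K$ of the terminals, where $\eta=d^{-(s-2)N}$.*

*Proof.* Let $A$ be a vertex on level $0$, with tables $R^u_i$. Call a terminal *near* $A$ if $a^u\in\{R_1^u(y^u),\dots,R_L^u(y^u)\}$ for at least $N-N/s$ coordinates $u$. The fraction of such terminals is at most
$$2^N(L/\gamma)^{N-N/s}\le(2L)^Nd^{-(s-1)N}=\eta .$$
If $A$ is in the tree, charge these terminals to the arc $(r,A)$.

Now take a vertex $(B^1,\dots,B^N)$ on level $L$ of the tree, with ancestor $A$. In coordinate $u$, the indices $j$ used along the tree path form a position $\bar y^u$. For $y\ne\bar y^u$ we have $B^u(y)=R_i^u(y)$, where $i$ is the last index with $y_i\ne\bar y_i^u$.

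So a terminal that is reached through this vertex and is not near $A$ has $y^u=\bar y^u$ in at least $N/s$ coordinates. Its symbols are determined by its positions. The fraction of such terminals is at most
$$2^Nd^{-LN/s}\gamma^{-N}\le\eta\,\gamma^{-N}.$$
Charge them to the arc into the copy. Every arc is charged at most $\eta$ times its cost. ∎

Every Steiner tree therefore costs at least $1/\eta=\beta^{1-3/(s+1)}$. Taking $s>3/\epsilon$ and $N$ large proves Theorem 4.1.

Two further examples mark the limits of the other results. The first shows that Theorem 3.2 must depend on $n$.

**THEOREM 4.2.** *For infinitely many $k$, the gap of (LP) is $\Omega(k^{1/4}/\log k)$.*

*Proof.* Let $q=2^b\ge4$, and let $a_1,\dots,a_q$ be the rows of a $q\times q$ Hadamard matrix. The non-root vertices are the pairs $(i,z)$ with $0\le i\le q$ and $z\in\mathbb Z_q^q$. There are arcs of cost $1$ from $r$ to level $0$, free arcs from $(i-1,z)$ to $(i,z\pm a_i)$, and free arcs from level $q$ to $r$. For $t\in[q]$ and $v\in\mathbb Z_q$, the vertices with $z_t=v$ form a group. Thus $k=q^2$.

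Put $x=2q^{-q}$ on the arcs at $r$ and $x=q^{-q}$ elsewhere. This is a circulation of cost $2$. For each $t$, the $q^q$ paths from level $0$ that always increase $z_t$ are disjoint, and each sees every value of $z_t$. So $x$ is feasible.

An $r$-walk chooses signs $\sigma_i$. Let $M_t=\max_j|\sum_{i\le j}\sigma_ia_{i,t}|$. Every prefix of $[q]$ is a union of at most $b+1$ disjoint dyadic intervals. By Cauchy–Schwarz and orthogonality,
$$\sum_tM_t^2\le(b+1)\sum_{I\text{ dyadic}}\Big\|\sum_{i\in I}\sigma_ia_i\Big\|^2=(b+1)^2q^2 .$$
The walk meets at most $\sum_t(1+2M_t)\le3(b+1)q^{3/2}$ groups. Every tour therefore costs at least $\sqrt q/(3(b+1))$. ∎

**THEOREM 4.3.** *The factor $O(\log^2n)$ in Theorem 3.1 is optimal.*

*Proof.* Take a directed cycle of even length $n$ with $x=1$, and let $\rho$ be the undirected distance on it. A conducting system with load at most $\alpha$ has $\sum h(u,v)\rho(u,v)\le\alpha n$.

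For each vertex $w$, let $\varphi_w(v)=\ln(1+\rho(v,w))/\ln(1+n/2)$. This is $0$ at $w$ and $1$ at the opposite vertex, so $\mathcal D_h(\varphi_w)\ge1$. For fixed $u,v$, each value of $i=1+\min\{\rho(u,w),\rho(v,w)\}$ arises from at most four vertices $w$. Hence
$$\sum_w(\varphi_w(u)-\varphi_w(v))^2\le\frac4{\ln^2(1+n/2)}\sum_{i\ge1}\ln^2\Big(1+\frac{\rho(u,v)}i\Big)=O\Big(\frac{\rho(u,v)}{\log^2n}\Big),$$
because $\int_0^\infty\ln^2(1+1/t)\,dt$ is finite. Summing with weights $h$ gives $n\le O(\alpha n/\log^2n)$. ∎

**Comment:** Theorem 4.3 concerns conducting systems. It does not show that Theorems 3.2 and 3.3 are tight. The $\Omega(\log^2k)$ examples of [12] carry over to (LP) by bidirecting their edges, but we have not determined the exact power of the logarithm in its gap.
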